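# De-anonymization by Matching Statistics: An Optimality Bound for Any Number of I.I.D. Users

Claude

*Autonomous unpublished manuscript*

***Abstract*— Anonymized histograms can be linked to their owners by comparing them with independent observations of the same users. For i.i.d. strings of length $n$ over $d$ letters, Unnikrishnan and Naini showed that a minimum weight matching test with a no-match option is asymptotically optimal. With $K$ users, their theorem gives up a term of order $Kd\log n$ in the logarithm of the error probability. We remove the dependence on $K$. Let $N$ be the number of types of length $n$. We give a polynomial-time test that loses only $O(\log N)$ and, for all sources, rejects at most $1+1/N$ times as often as any rule meeting the error constraint. This holds for all alphabet and database sizes, provided that the number of common users is known and the two string lengths have bounded ratio. For a fixed error exponent in $(0,4\log 2)$, large $n$ and $12\le d\le n$, a loss of order $\log N$ is unavoidable even with two users. For such exponents, asymptotically optimal tests therefore exist for all database sizes if and only if $d=o(n)$.**

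## I. Introduction

A database that publishes one histogram per user hides the order in which events occurred, but it need not hide who the users are. An adversary who has observed the same population on another occasion can try to pair those observations with the published histograms. Such databases usually have many users and many symbols, so a theory of optimal attacks should allow both numbers to be large.

Unnikrishnan and Naini [1] treated this attack as a composite hypothesis test with a no-match option, extending Gutman's work on classification [2]. Their main result [1, Thm. 3.3] concerns the generalized likelihood ratio test (GLRT) for $K$ users, $d$ letters and length $n$. With its threshold lowered by $2Kd\log(n+1)/n$, the GLRT attains a prescribed error exponent asymptotically, and it rejects only where every type-based rule meeting the error constraint rejects. The offset vanishes only if $Kd\log n=o(n)$. In the first experiment of [1] it is about 1100 bits per symbol, while no edge weighs more than 2 bits per symbol.

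Unnikrishnan [3] extended the theorem to partially overlapping databases. Zhou et al. [4] found the rejection exponent and second-order asymptotics, allowing unequal lengths. Sequential and low-complexity tests appear in [5], [6]. The optimality results in this line of work keep the databases and the alphabet fixed. Growing numbers of sources have been studied under other criteria. Shahi et al. [7] match strings to known distributions without rejection, and show that errors are dominated by exchanges of two strings. Li et al. [8] study classification among exponentially many classes. For growing alphabets, Kelly et al. [9] study consistent classification, and Barron [10] shows that linear alphabet size is the boundary for uniformly exponentially consistent goodness-of-fit tests.

In this work we prove a finite-length optimality theorem, in the known-overlap setting of [3], [4], in which the database sizes do not appear. For asymptotic optimality it replaces the condition $Kd\log n=o(n)$ by $d=o(n)$, and we show that this condition cannot be weakened. To our knowledge, the uniformity is new even for Gutman's problem of a single test string.

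The edge weights, the use of the second best matching and the basic change of measure come from [1]–[3]. We soft-threshold the weights before adding them, a device familiar from the monitoring of many data streams [11]. The main step is to show that nearly all rejections are explained by a bounded number of strings. This is similar in spirit to the observation in [7], and our proof uses color coding [12].

Section II formulates the problem, and Section III gives the test and the main results. Section IV compares the test with the GLRT, and Section V concludes. The longer proofs are in the appendix.

*Notation:* The alphabet $\mathsf Z$ has $d\ge2$ letters. We write $\Gamma_x$ for the type (empirical distribution) of a string $x$, $D$ for relative entropy, and $a_+=\max(a,0)$. Logarithms are natural unless a base is shown.

## II. Problem Statement

We observe independent strings $x_1,\dots,x_{K_1}\in\mathsf Z^{n_1}$ and $y_1,\dots,y_{K_2}\in\mathsf Z^{n_2}$, viewed as the two sides of a complete bipartite graph. A known number $L\ge1$ of users appear on both sides. A *hypothesis* is a matching $\pi$ with $L$ edges. The *blocks* of $\pi$ are its edges and the individual strings that it leaves uncovered. A *source assignment* $p$ gives each block an arbitrary distribution on $\mathsf Z$, and the strings of the block are i.i.d. from it. The resulting law is $\mathsf P_{\pi,p}$.

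The problem of [1] is the case $K_1=K_2=L$, $n_1=n_2$. Gutman's problem is the case $K_2=L=1$.

A decision rule $\Omega$, possibly randomized, either outputs a hypothesis or rejects. Its worst-case error probability is
$$\operatorname{err}(\Omega)=\sup_{\pi,p}\mathsf P_{\pi,p}\{\Omega\text{ outputs a hypothesis other than }\pi\}. \tag{1}$$
By continuity, requiring distinct sources would not change (1). We want a single rule that keeps (1) small and, for every $(\pi,p)$, rejects about as rarely as a rule designed for that particular $(\pi,p)$.

Put $n=\max(n_1,n_2)$, and let $\alpha$ be a positive integer with $n\le\alpha\min(n_1,n_2)$. The number of types of length $n$ and its logarithm are
$$N=\binom{n+d-1}{d-1}\ge n+1,\qquad \ell=\log N\le d\log\frac{e(n+d)}{d}. \tag{2}$$
In particular, $\ell=o(n)$ whenever $d=o(n)$.

## III. Proposed Solution

The GLRT gives an edge $e=(x,y)$ the weight $W(e)=W(\Gamma_x,\Gamma_y)$, where
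$$W(\mu,\nu)=\min_\rho\,\bigl[n_1D(\mu\|\rho)+n_2D(\nu\|\rho)\bigr]. \tag{3}$$
The minimum is attained at $\rho=(n_1\mu+n_2\nu)/(n_1+n_2)$. Sampling noise gives even correct edges a positive weight, and this noise accumulates over users. We therefore use the *clipped weight*
$$\overline W(e)=(W(e)-3\ell)_+ .$$
For a matching $\sigma$, let $W(\sigma)$ and $\overline W(\sigma)$ be the sums over its edges.

Given $t\ge0$, set
$$\gamma=1+\max(t,C_0\ell),\qquad C_0=2\bigl(50\alpha+3+20\alpha\log_2(20\alpha)\bigr).$$
Call a hypothesis $\sigma$ *plausible* if $\overline W(\sigma)<\gamma$.

**The test $\Lambda_t$.** Reject if $L>N$ or if at least two hypotheses are plausible. Otherwise output a hypothesis of minimum clipped weight.

*Proposition 3.1:* The test $\Lambda_t$ can be computed by solving at most $L+1$ minimum weight matching problems of cardinality $L$. If $L\le N$, then for all $(\pi,p)$,
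$$\mathsf P_{\pi,p}\{\pi\text{ is not plausible}\}\le e^{1-\gamma}=\min(e^{-t},N^{-C_0}). \tag{4}$$

*Proof:* Every other hypothesis omits an edge of a best one. A second best hypothesis is thus found by forbidding each of these $L$ edges in turn.

For $e\in\pi$, Lemma A.1(b) in the appendix gives $\mathsf E\exp\overline W(e)\le1+N^{-3}N^2$. The edges of $\pi$ are independent, so $\mathsf E\exp\overline W(\pi)\le(1+1/N)^L\le\exp(1)$. Markov's inequality gives (4). □

To prove optimality we identify small configurations on which any reliable rule must reject. Fix $(\pi,p)$ and put
$$s=180\alpha,\qquad\gamma'=\gamma+3s\ell .$$
For a set $S$ of blocks, let $\pi_S$ be the set of edges of $\pi$ in $S$. Call $S$ *ambiguous* if its strings admit two different matchings, each with $|\pi_S|$ edges and unclipped weight at most $\gamma'$. Let $F$ be the event that some set of at most $s$ blocks is ambiguous.

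*Lemma 3.2:* There is a constant $C$, depending only on $\alpha$, such that the following hold for every $\mathsf P=\mathsf P_{\pi,p}$.

(i) $\mathsf P(F)\ge\bigl(1-\frac1{4N}\bigr)\mathsf P\{\Lambda_t\text{ rejects}\}$.

(ii) If $\operatorname{err}(\Omega)\le N^{-C}e^{-t}$, then $\mathsf P\{\Omega\text{ rejects}\}\ge\bigl(1-\frac1{4N}\bigr)\mathsf P(F)$. □

This leads to the main result.

*Theorem 3.3:* For every positive integer $\alpha$ there is a constant $C$ with the following property. For all $d,K_1,K_2,L$, all lengths with $\max(n_1,n_2)\le\alpha\min(n_1,n_2)$ and all $t\ge0$,
$$\operatorname{err}(\Lambda_t)\le e^{-t}. \tag{5}$$
Moreover, every rule $\Omega$ with $\operatorname{err}(\Omega)\le N^{-C}e^{-t}$ satisfies, for all $(\pi,p)$,
$$\mathsf P_{\pi,p}\{\Lambda_t\text{ rejects}\}\le\Bigl(1+\frac1N\Bigr)\mathsf P_{\pi,p}\{\Omega\text{ rejects}\}. \tag{6}$$
□

The competitor may be randomized, may use the full strings, and may be tailored to $(\pi,p)$. The constant $C$ is large and we have not optimized it. The gain over [1] lies in the dependence on the database and alphabet sizes.

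The theorem compares rejection probabilities, whereas [1] compares rejection regions. This change is forced when there are many users. Take $d=2$, equal lengths, $K_1=K_2=L=n^2$ and $t=O(n)$. The type of a nonconstant string has probability at most $1/2$ under every source. Hence, for large $n$, a rule that decides on just one joint type of nonconstant strings is an allowed competitor. A test whose rejection region lay inside those of all these rules would decide whenever no string is constant. Under uniform sources its worst-case error would then tend to one.

The next theorem shows that the loss $C\log N$ has the right order.

*Theorem 3.4:* Let $0<\lambda<4\log2$. There are $c>0$ and $n_0$, depending only on $\lambda$, such that the following holds. Let $K_1=K_2=L=2$, $n_1=n_2=n\ge n_0$, $d\ge12$ and $\Delta=\min(n,\log N)$. For every rule $\Lambda$ with $\operatorname{err}(\Lambda)\le e^{-n\lambda+c\Delta}$, there are $(\pi,p)$ and a rule $\Omega$ with $\operatorname{err}(\Omega)\le e^{-n\lambda}$ such that
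$$\mathsf P_{\pi,p}\{\Lambda\text{ rejects}\}>e^{c\Delta}\,\mathsf P_{\pi,p}\{\Omega\text{ rejects}\}. \tag{7}$$
□

For $d\le n$ we have $N\le4^n$, so $\Delta$ is of order $\log N$. Exponents above $4\log2$ are of no interest here. Replacing both sources by their average makes both hypotheses true and reduces any probability by a factor of at most $16^n$. So for $\lambda>4\log2$, every rule with error at most $e^{-n\lambda}$ rejects with probability tending to one.

Now let all the sizes depend on $n$. Call a sequence of rules $\Lambda$ *asymptotically optimal at exponent $\lambda$* if $\operatorname{err}(\Lambda)\le e^{-n\lambda+o(n)}$ and
$$\mathsf P_{\pi,p}\{\Lambda\text{ rejects}\}\le e^{o(n)}\,\mathsf P_{\pi,p}\{\Omega\text{ rejects}\} \tag{8}$$
for every sequence $(\pi,p)$ and every sequence of rules with $\operatorname{err}(\Omega)\le e^{-n\lambda}$.

*Corollary 3.5:* (a) Let $\lambda>0$ and $\alpha$ be fixed, and let $d=o(n)$. For arbitrary sequences $K_1,K_2,L$, the tests $\Lambda_{n\lambda-C\ell}$ are asymptotically optimal, with $1+o(1)$ in place of $e^{o(n)}$ in (8).

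(b) If $0<\lambda<4\log2$ and $\limsup d/n>0$, then no asymptotically optimal sequence exists for $K_1=K_2=L=2$ and $n_1=n_2$.

*Proof:* Part (a) follows from Theorem 3.3 and (2). For (b), note that $N\ge2^{\min(n,d-1)}$. Along a subsequence, $\Delta$ is therefore at least a constant times $n$, and (7) contradicts (8). □

## IV. Analytical Evaluation

In this section $K_1=K_2=L=K$, $n_1=n_2=n$, $d=o(n)$, and $\lambda\in(0,4\log2)$ is fixed.

### A. Comparison with the GLRT

By an *unclipped test* we mean the test of [1] with an arbitrary threshold. It outputs a minimizer of $W(\sigma)$ if the second smallest value reaches the threshold, and rejects otherwise. No choice of threshold makes it satisfy Corollary 3.5(a).

*Proposition 4.1:* Let $K=d$ and $d^2/n\to\infty$. Let $p^*$ assign to the users the point masses on the $d$ letters. Any sequence of unclipped tests with $\limsup\operatorname{err}<1$ rejects with probability one under $p^*$ for all large $n$. In contrast, $\Lambda_{n\lambda}$ has error at most $e^{-n\lambda}$ and never rejects under $p^*$ for large $n$. □

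### B. Exponentially Many Users

Put $w(\mu,\nu)=\min_\rho[D(\mu\|\rho)+D(\nu\|\rho)]$. Its square root is a metric [13], and $w(\mu,\nu)\le D(\mu\|\nu)$. Suppose that $K\le N$ and that $w(p_i,p_j)\ge\lambda/2+\delta$ for all $i\ne j$, where $\delta>0$ is fixed.

If $\Lambda_{n\lambda}$ rejects, some wrong hypothesis is plausible. It has at least two wrong edges, so one of them has weight below $\gamma/2+3\ell=n(\lambda/2+o(1))$. By the triangle inequality, the type of some string then has divergence at least $\delta'$ from its source, for a constant $\delta'>0$. By Lemma A.1(a), the rejection probability is at most $2KNe^{-n\delta'}=e^{-n\delta'+o(n)}$.

Uniform distributions on equally large sets that overlap in a fraction at most $\omega$ satisfy $w\ge2(1-\omega)\log2$. For small $\omega$ and $\delta$, constant-weight codes therefore supply such families with $K$ exponential in $d$. The test thus succeeds on populations far beyond the range $Kd\log n=o(n)$.

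## V. Conclusion

For i.i.d. data, known overlap and comparable lengths, one polynomial-time test competes with every rule at a cost of $O(\log N)$ in the logarithm of the error probability, however many users there are. This order is already necessary for two users, under the conditions of Theorem 3.4. We have not determined the best constant, and ours is too large to give numerical guarantees for datasets such as that of [1]. Unknown overlap, sources with memory and rules that identify only some of the users remain to be studied.

## Appendix

We first record two lemmas.

*Lemma A.1:* Let $1\le m\le n$, and let $\rho$ be a distribution on $\mathsf Z$.

(a) If $x$ is i.i.d. $\rho$ of length $m$ and $\mu$ is a type of length $m$, then
$$N^{-1}e^{-mD(\mu\|\rho)}\le\mathsf P\{\Gamma_x=\mu\}\le e^{-mD(\mu\|\rho)}.$$

(b) For $e\in\pi$, $\mathsf E_{\pi,p}\exp W(e)\le N^2$.

(c) If $e_1,e_2,e_3,e_4$ form a four-cycle, then $W(e_4)\le3\alpha[W(e_1)+W(e_2)+W(e_3)]$.

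(d) For every distribution $\mu$ with $D(\mu\|\rho)<\infty$, there is a type $\mu'$ of length $m$ with
$$mD(\mu'\|\mu)\le3\ell,\qquad mD(\mu'\|\rho)\le3mD(\mu\|\rho)+3\ell.$$

*Proof:* Part (a) is standard [14, Ch. 2]. It implies $\mathsf E\,e^{mD(\Gamma_x\|\rho)}\le N$. Choosing the common source as $\rho$ in (3) gives (b).

For (c), use $(n/\alpha)w\le W\le nw$, the triangle inequality for $\sqrt w$ [13], and the Cauchy–Schwarz inequality.

For (d), let $\mu'$ be the type of $m$ independent draws from $\mu$. Jensen's inequality gives $\mathsf E\,mD(\mu'\|\mu)\le\ell$. Since $\mathsf E\mu'=\mu$, we also have $\mathsf ED(\mu'\|\rho)=D(\mu\|\rho)+\mathsf ED(\mu'\|\mu)$. By Markov's inequality, each required bound fails with probability at most $1/3$. □

The second lemma replaces a union bound over users.

*Lemma A.2:* Let $(T_b)$ be a finite family of independent discrete random variables. Fix values $v_1,\dots,v_a$ with $1\le a\le s$. Let $G$ be the event that $(T_{b_1},\dots,T_{b_a})=(v_1,\dots,v_a)$ for some distinct indices $b_1,\dots,b_a$. Suppose that an event $A$ satisfies, for all distinct indices,
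$$\mathsf P(A\cap\{T_{b_i}=v_i\ \forall i\})\le\varepsilon\,\mathsf P\{T_{b_i}=v_i\ \forall i\}.$$
Then for every $H\ge1$,
$$\mathsf P(A\cap G)\le s^s\bigl[\varepsilon(H+2)^s+2se^{-H}\bigr]\mathsf P(G).$$

*Proof:* Color the indices independently and uniformly with $a$ colors. Let $E_i$ be the event that some index of color $i$ has value $v_i$, and let $E=\bigcap_iE_i\subset G$. For each outcome in $G$, the coloring makes $E$ hold with probability at least $s^{-s}$. We can therefore fix a coloring with $\mathsf P(A\cap G)\le s^s\,\mathsf P(A\cap E)$. The $E_i$ are now independent.

Give an index $b$ of color $i$ the mass $\mathsf P\{T_b=v_i\}$. Let $I_i$ be the whole color class if its mass is at most $H$, and otherwise a subset with mass in $[H,H+1]$. Write $m_i$ for the mass of $I_i$. The value $v_i$ is absent from $I_i$ with probability at most $e^{-m_i}$, so
$$\mathsf P(E_i)\ge1-e^{-m_i}\ge\frac{m_i}{1+m_i}\ge\frac{m_i}{H+2}.$$

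Let $E_i'$ be the event that $E_i$ holds but $v_i$ is absent from $I_i$. It is empty if $I_i$ is the whole class. Otherwise $\mathsf P(E_i)\ge1/2$, and so $\mathsf P(E_i')\le e^{-H}\le2e^{-H}\mathsf P(E_i)$. A union bound over $I_1\times\dots\times I_a$ gives
$$\mathsf P(A\cap E)\le\varepsilon\prod_im_i+\sum_i\mathsf P(E_i')\prod_{j\ne i}\mathsf P(E_j)\le\bigl[\varepsilon(H+2)^a+2ae^{-H}\bigr]\mathsf P(E).$$
Since $E\subset G$, the claim follows. □

### A. Proof of Lemma 3.2(i)

Suppose first that $L>N$, and fix $N+1$ edges of $\pi$. By Lemma A.1(b), they all have weight below $7\ell$ with probability at least $1-(N+1)N^{-5}\ge1-\frac1{4N}$. Two of their $x$-strings must have the same type, and exchanging these leaves the total weight unchanged. Since $14\ell\le\gamma'$, the two blocks are then ambiguous. Thus $\mathsf P(F)\ge1-\frac1{4N}$, as required.

From now on let $L\le N$. Put $h=3\ell+\gamma/(10\alpha)$. Call an edge *light* if its weight $W$ is below $h$, and *heavy* otherwise. A plausible hypothesis has fewer than $10\alpha$ heavy edges.

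*Step 1: a sufficient condition for $F$.* We claim that $F$ occurs if $\pi$ has a light edge and some light edge $e\notin\pi$ meets no heavy edge of $\pi$. There are three cases.

- If $e$ meets two edges $f,g$ of $\pi$, let $e'$ complete the four-cycle. Lemma A.1(c) gives $W(e')<9\alpha h$. Both $\{f,g\}$ and $\{e,e'\}$ weigh less than $10\alpha h\le\gamma'$, so $S=\{f,g\}$ is ambiguous.
- If $e$ meets exactly one edge $f$ of $\pi$, let $S$ consist of $f$ and the uncovered end of $e$. The two matchings are $\{f\}$ and $\{e\}$.
- If $e$ meets no edge of $\pi$, let $S$ consist of a light edge $f\in\pi$ and both ends of $e$. The two matchings are again $\{f\}$ and $\{e\}$.

*Step 2: rejections outside $F$.* Put $k=20\alpha$. Let $B$ be the event that there are $k$ pairwise disjoint light edges outside $\pi$. We claim that
$$\{\Lambda_t\text{ rejects}\}\setminus F\subset B\cap\{\pi\text{ is not plausible}\}. \tag{9}$$

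Let $\sigma_1\ne\sigma_2$ be plausible, and assume that $F$ fails. Suppose that each has at most $30\alpha$ edges outside $\pi$. Let $S$ consist of the edges in $\pi\setminus\sigma_i$ and the blocks met by edges in $\sigma_i\setminus\pi$, for $i=1,2$. Since $|\pi\setminus\sigma_i|=|\sigma_i\setminus\pi|$, we have $|S|\le180\alpha=s$. Each $\sigma_i$ is the union of $\pi\setminus\pi_S$ and a matching with $|\pi_S|$ edges on the strings of $S$. These two matchings differ, and each has weight at most $\gamma+3s\ell$. So $S$ is ambiguous, a contradiction.

Hence some plausible $\sigma$ has more than $30\alpha$ edges outside $\pi$. More than $20\alpha$ of them are light, so $B$ occurs. If $\pi$ were plausible, its heavy edges would meet fewer than $20\alpha$ edges of $\sigma$. It would also have a light edge, because $L>30\alpha$. Step 1 would then give $F$. This proves (9).

*Step 3: an upper bound on $\mathsf P(B)$.* Let $q$ be the probability that some edge outside $\pi$ is light. Color all strings independently and uniformly with $k$ colors. For each outcome in $B$, with probability at least $k^{-2k}$ every color class contains both ends of a light edge outside $\pi$. For a fixed coloring, these $k$ events are independent and each has probability at most $q$. Therefore
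$$\mathsf P(B)\le k^{2k}q^k. \tag{10}$$

*Step 4: a lower bound on $\mathsf P(F)$.* We show that
$$\mathsf P(F)\ge q^{7\alpha}N^{-50\alpha}. \tag{11}$$
Assume $q>0$. Divide each side of the graph into at most $L+1$ classes: one for each string covered by $\pi$, and one containing all uncovered strings. There are at most $(L+1)^2N^2\le N^6$ ways to choose a class and a type on each side. So there are classes $X,Y$, which are not the two ends of an edge of $\pi$, and types $\mu,\nu$ with $W(\mu,\nu)<h$, such that the event
$$E=\{X\text{ contains a string of type }\mu\text{ and }Y\text{ contains a string of type }\nu\}$$
has probability at least $q'=qN^{-6}$.

Suppose that $X$ is a covered string with source $\rho$. By Lemma A.1(a), $n_1D(\mu\|\rho)\le\log(1/q')$, and hence $n_2D(\mu\|\rho)\le\alpha\log(1/q')$. Take $\mu'$ from Lemma A.1(d) with $m=n_2$. The partner of $X$ under $\pi$ has type $\mu'$ with probability at least $(q')^{3\alpha}N^{-4}$. If this happens together with $E$, the edge of $\pi$ at $X$ is light, since
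$$W(\mu,\mu')\le n_2D(\mu'\|\mu)\le3\ell<h.$$
The same argument applies if $Y$ is a covered string. If neither is covered, we ask instead that one fixed edge of $\pi$ be light. By Lemma A.1(b) this has probability at least $1-1/N\ge1/2$.

These additional requirements involve disjoint sets of strings outside $X\cup Y$. They are therefore independent of each other and of $E$. Together with $E$ they imply $F$, by Step 1. Thus $\mathsf P(F)\ge(q')^{1+6\alpha}N^{-8}$, which gives (11).

*Step 5: combining the bounds.* Since $k\ge14\alpha$, (10) and (11) give $\mathsf P(B)\le k^{2k}N^{100\alpha}\mathsf P(F)^2$. The probability of an intersection is at most the geometric mean of the two probabilities. By (9), (4) and the choice of $C_0$,
$$\mathsf P(\{\Lambda_t\text{ rejects}\}\setminus F)\le k^kN^{50\alpha-C_0/2}\,\mathsf P(F)\le N^{-3}\,\mathsf P(F)\le\frac{\mathsf P(F)}{4N}.$$
So $\mathsf P\{\Lambda_t\text{ rejects}\}\le(1+\frac1{4N})\mathsf P(F)$, which implies (i). □

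### B. Proof of Lemma 3.2(ii)

The *label* of a block records its kind (edge, uncovered $x$-string or uncovered $y$-string) and the types of its strings. The labels are independent and take at most $N^2+2N\le N^3$ values. Whether a set of blocks is ambiguous depends only on their labels. Let $A$ be the event that $\Omega$ does not reject.

Fix a set $S$ of at most $s$ blocks. Let $T$ be an event of positive probability that specifies their labels and makes $S$ ambiguous, with matchings $\sigma_1\ne\sigma_2$. For $i=1,2$, consider the hypothesis $\pi_i=(\pi\setminus\pi_S)\cup\sigma_i$ with the following sources:

- blocks outside $S$ keep their sources;
- each edge of $\sigma_i$ gets the minimizer in (3);
- each remaining string of $S$ gets its specified type.

Call this law $\mathsf P_i$. Since $S$ contains at most $2s$ strings, Lemma A.1(a) gives $\mathsf P_i(T)\ge N^{-2s}e^{-\gamma'}$.

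Given $T$, the strings of $S$ are independent and uniform on their type classes, whatever their sources. Hence $\mathsf P(\cdot\mid T)=\mathsf P_i(\cdot\mid T)$, and
$$\mathsf P\{\Omega\text{ outputs a hypothesis other than }\pi_i\mid T\}\le N^{2s}e^{\gamma'}\operatorname{err}(\Omega).$$
Every hypothesis differs from $\pi_1$ or from $\pi_2$. Since $\gamma'\le1+t+(C_0+3s)\ell$, we obtain
$$\mathsf P(A\mid T)\le\varepsilon:=6N^{5s+C_0-C}.$$

The event $F$ is a union of at most $2N^{3s}$ events $G$ of the form in Lemma A.2, one for each ambiguous tuple of at most $s$ labels. Each has $\mathsf P(G)\le\mathsf P(F)$. Therefore
$$\mathsf P(A\cap F)\le2N^{3s}s^s\bigl[\varepsilon(H+2)^s+2se^{-H}\bigr]\mathsf P(F).$$
Take $H=C_1\ell$ with $C_1\ge2$, so that $H\ge1$ and $H+2\le(C_1+1)N$. The coefficient of $\mathsf P(F)$ is at most
$$12s^s(C_1+1)^sN^{9s+C_0-C}+4s^{s+1}N^{3s-C_1}.$$
Choose first $C_1$ and then $C$ so that each term is at most $1/(8N)$ for all $N\ge2$. Both choices depend only on $\alpha$. Then
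$$\mathsf P\{\Omega\text{ rejects}\}\ge\mathsf P(F)-\mathsf P(A\cap F)\ge\Bigl(1-\frac1{4N}\Bigr)\mathsf P(F).\qquad\square$$

### C. Proof of Theorem 3.3

If $L>N$, the test never errs. If $L\le N$ and $\pi$ is plausible, the test either rejects or outputs $\pi$. So (5) follows from (4). The two parts of Lemma 3.2 give (6), because $(1-\frac1{4N})^{-2}\le(1-\frac1{2N})^{-1}\le1+\frac1N$. □

### D. Proof of Theorem 3.4

We construct many source pairs whose tailored rules spend their error allowance on nearly disjoint sets. A single rule cannot afford to decide on all these sets. Constants depend only on $\lambda$, and $n$ is large. Put $t=n\lambda$.

*Step 1: parameters.* The function
$$\phi(a)=\tfrac12\bigl[(1+a)\log(1+a)+(1-a)\log(1-a)\bigr]$$
is convex and increases from $0$ to $\log2$ on $[0,1]$. Choose $\delta>0$ with $[\lambda/4-2\delta,\lambda/4+2\delta]\subset(0,\log2)$. Let $[a_0,a_1]\subset(0,1)$ be the preimage of this interval, and let $\beta=\phi'(a_1)$. Define
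$$c_1=\frac{\delta^2}{8192\beta^2},\qquad\kappa=\min\Bigl(\frac{c_1^2}4,\frac1e\Bigr),\qquad g=\min\bigl(\lfloor d/4\rfloor,\lfloor\kappa n\rfloor\bigr)\ge3,$$
$$\eta=\sqrt{\frac{4g}n}+\sqrt{\frac{\log n}n},\qquad J=\Bigl\lfloor\frac\delta{2\beta\eta}\Bigr\rfloor,\qquad M=(J/8)^g.$$
We have $\eta^2\le8(g+\log n)/n$. For large $n$ this gives $J\ge1$, hence $J\ge\delta/(4\beta\eta)$, and so
$$\log M\ge\frac g2\log\frac{c_1n}{g+\log n}.$$

If $g\le(\log n)^2$, the right side is $(\frac12-o(1))g\log n$, while $\log n\le\frac g3\log n$. If $g>(\log n)^2$, the right side is at least $\frac g4\log(n/g)$ by the choice of $\kappa$, while $\log n=o(g)$. In both cases $\log(M/n)\ge\frac g7\log(n/g)$.

If $g=\lfloor\kappa n\rfloor$, then $g\log(n/g)\ge\kappa n/2$. Otherwise $d\le5g$, and
$$\log N\le\log\binom{n+5g}{5g}\le10g\log(n/g).$$
Hence, for a constant $c_2>0$,
$$M\ge ne^{c_2\Delta}. \tag{12}$$
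Set $c=\min(\delta,c_2/3)$, $r=c\Delta+\log(2\sqrt n)$ and $b=(t+r)/(4n)$. Then $b\in[\lambda/4,\lambda/4+\delta]$.

*Step 2: the sources.* Name $4g$ of the letters $(j,\xi,\zeta)$, with $1\le j\le g$ and $\xi,\zeta\in\{\pm1\}$. Let $u$ be uniform on them. For $v\in\{1,\dots,J\}^g$, define
$$\theta_v(j,\xi,\zeta)=\zeta\,\phi^{-1}(b+\xi\delta v_j/J),$$
and let $\theta_v=0$ on all other letters. Then $\mathsf E_u\theta_v=0$ and $\mathsf E_u[(1\pm\theta_v)\log(1\pm\theta_v)]=b$. Define
$$U_v=\sum_{z\text{ in }x_1,y_1}\log(1+\theta_v(z))+\sum_{z\text{ in }x_2,y_2}\log(1-\theta_v(z)),$$
where the sums run over all positions of the indicated strings.

Let $Q$ be the law under which all four strings are i.i.d. $u$. Put
$$R_v=e^{U_v}Q,\qquad Z_v=\mathsf E_{R_v}e^{U_v},\qquad P_v=e^{U_v}R_v/Z_v.$$
Both $R_v$ and $P_v$ are laws under the identity matching. Their sources are $u(1\pm\theta_v)$ and the normalizations of $u(1\pm\theta_v)^2$, respectively.

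*Step 3: the competitors.* Let $\Omega_v$ output the identity if $U_v\ge t$, and reject otherwise. The statistic $e^{U_v}$ is a two-sample e-variable of the kind used in [15]. Indeed, under the other hypothesis, with arbitrary sources $\rho_1,\rho_2$,
$$\mathsf Ee^{U_v}=\prod_{i=1}^2\bigl(1-(\mathsf E_{\rho_i}\theta_v)^2\bigr)^n\le1.$$
Thus $\operatorname{err}(\Omega_v)\le e^{-t}$. The definition of $P_v$ gives
$$P_v\{\Omega_v\text{ rejects}\}<e^t/Z_v. \tag{13}$$

*Step 4: nearly disjoint sets.* Under $R_v$, the statistic $U_v$ is a sum of $4n$ i.i.d. terms with total mean $t+r$. Since $a_0\le|\theta_v|\le a_1$ on the support of $u$, the terms are bounded and their variance is bounded away from zero, uniformly in $v$, $d$ and $n$. By the Berry–Esseen theorem, there is a constant $c_3$ with
$$R_v\{t+r\le U_v\le t+r+c_3\}\ge2/\sqrt n.$$

Write $\mu_v=u(1+\theta_v)$. Under $R_v$, the mean of $\|\Gamma_{x_1}-\mu_v\|_1$ is at most $\sqrt{4g/n}$. By McDiarmid's inequality, this distance exceeds $\eta$ with probability at most $1/\sqrt n$. Hence the event
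$$B_v=\{t+r\le U_v\le t+r+c_3,\ \|\Gamma_{x_1}-\mu_v\|_1\le\eta\}$$
has $R_v(B_v)\ge1/\sqrt n$.

Since $\phi'\le\beta$ on $[a_0,a_1]$,
$$\|\mu_v-\mu_{v'}\|_1\ge\frac{\delta\|v-v'\|_1}{gJ\beta}.$$
If $B_v$ and $B_{v'}$ intersect, the left side is at most $2\eta$, and so $\|v-v'\|_1\le g$. There are at most $2^g\binom{2g}g\le8^g$ vectors in $\mathbb Z^g$ of norm at most $g$. Every outcome therefore lies in at most $8^g$ of the sets $B_v$.

*Step 5: averaging.* Let $A$ be the event that $\Lambda$ does not reject. Both hypotheses hold under $Q$, so $Q(A)\le2e^{-t+c\Delta}$. Consequently
$$\sum_vR_v(A\cap B_v)\le e^{t+r+c_3}\sum_vQ(A\cap B_v)\le2\cdot8^ge^{r+c\Delta+c_3}.$$
There are $J^g$ values of $v$. By (12), and because $\Delta\ge\log(n+1)\to\infty$, one of them satisfies
$$R_v(A\cap B_v)\le\frac{4\sqrt n\,e^{2c\Delta+c_3}}M\le\frac1{2\sqrt n}.$$
For this $v$,
$$P_v\{\Lambda\text{ rejects}\}\ge\frac{e^{t+r}}{Z_v}R_v(B_v\setminus A)\ge\frac{e^{t+r}}{2\sqrt n\,Z_v}=e^{c\Delta}\frac{e^t}{Z_v}.$$
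Together with (13), this proves (7). □

### E. Proof of Proposition 4.1

Under $p^*$, correct edges weigh $0$ and wrong edges weigh $2n\log2$. Every wrong hypothesis has clipped weight at least $4n\log2-6\ell$, which exceeds $\gamma$ for large $n$. Since $L=d\le N$, the test $\Lambda_{n\lambda}$ never rejects. Its error bound is (5).

The second smallest unclipped weight under $p^*$ is $4n\log2$, so an unclipped test with a larger threshold always rejects. It remains to show that thresholds at most $4n\log2$ give error tending to one.

Let all sources be uniform on $\mathsf Z$. For an edge $(x,y)$, let $V$ be the difference between the counts of one letter in $x$ and in $y$. It is a sum of $n$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $\tau^2=2(n/d)(1-1/d)\ge n/d\ge1$, and $\mathsf EV^4\le\tau^2+3\tau^4\le4\tau^4$. By Hölder's inequality,
$$\mathsf E|V|\ge(\mathsf EV^2)^{3/2}(\mathsf EV^4)^{-1/2}\ge\tau/2.$$
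Thus $\mathsf E\|\Gamma_x-\Gamma_y\|_1\ge\frac12\sqrt{d/n}$. By McDiarmid's inequality, the distance is below $\frac14\sqrt{d/n}$ with probability at most $e^{-d/64}$.

Pinsker's inequality gives $W(\Gamma_x,\Gamma_y)\ge\frac n4\|\Gamma_x-\Gamma_y\|_1^2$. With probability at least $1-d^2e^{-d/64}$, every hypothesis therefore weighs at least $d^2/64>4n\log2$, and the test does not reject. All $d!$ hypotheses induce the same law, and one of them is output with probability at most $1/d!$. Under that hypothesis the error probability is at least $1-d^2e^{-d/64}-1/d!$, which tends to one. □
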